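\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On Nonlinear and Vector Coding for Cooperative Data Exchange over a Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cooperative data exchange, $k$ clients that together hold $n$ packets use a noiseless broadcast channel until each of them has every packet. Scalar linear codes are known to be optimal when the field is larger than the number of clients. We study how far from optimal they can be when the alphabet $\F_q$, $q=p^m$, is given and one set of packets must be exchanged without error. In every fixed characteristic $p$, the worst-case ratio between the best linear scheme and the best unrestricted scheme is $\Theta(1+\min\{\log_q n,\sqrt{\log_q k}\})$, even if the linear scheme may split packets. If the optimum is $\ell$ transmissions, then $\ell^2+1$ linear transmissions always suffice and, for fixed $p$, $\Omega(\ell^2)$ can be necessary. Changing the field does not remove the gap: some binary instances can be solved with $3d$ bits, while a linear solution over any finite field sends $\Omega(d^{3/2})$ bits. Finally, splitting each packet into $m$ chunks over $\F_p$ improves on scalar linear coding by a factor of at most $m$, and we show that this factor is approached for every $q$.
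\end{abstract}

\section{Introduction}

Wireless devices that are close to one another can often complete a download more cheaply among themselves than through a distant base station. El Rouayheb, Sprintson, and Sadeghi~\cite{RSS10} formalized this task as \emph{cooperative data exchange}. Each of $k$ clients holds some of $n$ packets, and the clients broadcast functions of what they know until everyone has everything. They gave bounds and an algorithm for linear codes. In analogy with index coding, they also asked two questions: can a nonlinear code use fewer transmissions, and can a linear code gain by splitting the packets?

To see what may happen, suppose that there are $16$ packets of one bit each. One client holds all of them, and for every set of five packets there is a client that misses exactly that set. The transmissions of a linear scheme are then the parity checks of a binary code of length $16$ and distance at least $6$, so nine are needed. The Nordstrom--Robinson code has the same length and distance, is systematic, and has only eight check bits~\cite{MS77}. The first client can encode the first eight packets with this code and broadcast the sum of the check bits and the last eight packets. This confines the data to a translate of the code, and every client can decode. Here nonlinearity saves one transmission. We are interested in whether it can save almost all of them.

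We work under two assumptions:
\begin{enumerate}
\item as in~\cite{RSS10}, broadcasts are error-free and the clients know who holds which packets;
\item the packet alphabet is given, a transmission carries one symbol of it, and a single set of packets must be recovered exactly.
\end{enumerate}

When the field has more than $k$ elements, the problem is well understood. An optimal scalar linear code can be found in polynomial time~\cite{SSBR10,CW14,MPRGR16}, and it meets a cut-set bound, related to that of Csisz\'ar and Narayan~\cite{CN04}, which holds for all codes; see \cite[Theorem~1]{CH16}. Even if fractions of packets may be sent, less than one transmission is saved~\cite{DCZKS18}. These results leave both questions open when the number of clients is large compared with the alphabet.

For small alphabets, El Rouayheb, Chaudhry, and Sprintson~\cite{RCS07} showed that the linear optimum depends on the size and the characteristic of the field. There are multicast networks that have a binary solution but no binary linear solution~\cite{Riis04,DFZ04}, and others in which vector codes work over smaller alphabets than scalar codes~\cite{SYLYL16,EW18}. Recently, Yekhanin~\cite{Y26} constructed nonlinear codes of distance four whose redundancy is smaller by a constant factor than that of all linear codes over the same nonbinary field. None of these works shows that linearity can cost an unbounded factor in data exchange.

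Unbounded factors are known in \emph{index coding}~\cite{LS09,BKL11}, where a client may want only a small part of what it misses. Our nonlinear schemes use the idea, found in~\cite{DFZ05,LS09}, of computing in a field of another characteristic. The main work is in the lower bounds. Every gap in data exchange disappears for long packets, so inequalities that hold for all packet lengths, such as those of~\cite{BKL11}, cannot give them.

\textbf{Contribution.} We answer both questions of~\cite{RSS10} for a given alphabet $\F_q$, where $q=p^m$ and $p$ is prime. Throughout, $\log$ has base two, and
\[
\Lambda=\min\bigl\{\log_q n,\ \sqrt{\log_q k}\bigr\}.
\]
\begin{itemize}
\item For fixed $p$, the worst-case ratio between the linear optimum and the true optimum is $\Theta(1+\Lambda)$, with or without splitting. In particular, the constants are absolute for the alphabets $\F_{2^m}$. As a function of the true optimum, the worst-case linear optimum is quadratic (Corollary~\ref{cor:upper} and Theorem~\ref{thm:main}).
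\item There are binary instances that can be solved with $3d$ bits, but for which every linear solution, over any finite field, sends at least $d^{3/2}/50$ bits (Theorem~\ref{thm:all}). Here a linear solution must decode all packet values in its own alphabet, as in~\cite{RSS10}.
\item For every $q$, the supremum of the ratio between the scalar linear and the vector linear optimum is exactly $m$ (Theorem~\ref{thm:split}).
\end{itemize}
These separations are asymptotic and use very many clients. Our upper bound shows that a ratio of $R$ requires $q^{\Omega(R^2)}$ clients as $R$ grows.

\textbf{Organization.} Section~\ref{sec:model} defines the classes of schemes, and Section~\ref{sec:bounds} gives bounds that hold for every instance. Section~\ref{sec:scheme} presents the hard instances and their nonlinear solution. Section~\ref{sec:maps} proves the algebraic lower bound, from which Section~\ref{sec:cost} derives the cost of linearity. Section~\ref{sec:split} treats packet splitting, and Section~\ref{sec:conclusion} lists open questions.

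\section{Model}\label{sec:model}

An \emph{instance} consists of packets $X=\{x_1,\dots,x_n\}$, $n\ge2$, and clients $c_1,\dots,c_k$. Client $c_i$ holds $X_i\subseteq X$ and misses $\overline{X_i}=X\setminus X_i$. Every packet is held by some client. We write
\[
d=\max_i|\overline{X_i}|
\]
and assume $d\ge1$. Packets take values in $\F_q$, $q=p^m$.

In each step of a \emph{scheme}, one client broadcasts an element of $\F_q$ computed from its packets and the earlier transmissions. The identity of the sender may depend on the earlier transmissions. The sequence of all transmissions is the \emph{transcript}. Every client must recover every packet, for all inputs. Equivalently:
\begin{itemize}
\item[(D)] two different inputs that agree on some $X_i$ produce different transcripts.
\end{itemize}

A scheme is \emph{scalar linear} if the senders are fixed in advance and all encoding functions are linear over $\F_q$. It is \emph{vector linear} if the senders are fixed and the encoding functions are linear over $\F_p$. Thus a vector linear scheme may split each packet into $m$ chunks and combine them freely. This includes splitting over any subfield. We denote the minimum number of transmissions by $\tau$ for scalar linear schemes, by $\tau_v$ for vector linear schemes, and by $\tau^*$ for all schemes. Clearly $\tau^*\le\tau_v\le\tau$.

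To compare different alphabets, we use a wider notion of linearity. Let $B\ne\{0\}$ and $H$ be finite abelian groups. An \emph{additive solution} is a homomorphism $\Phi:B^n\to H$ that satisfies (D) when the inputs range over $B^n$ and $\Phi$ is taken as the transcript. Its \emph{length} is $\log|H|$ bits. Scalar and vector linear schemes over any finite field are additive solutions.

\section{Upper and Lower Bounds}\label{sec:bounds}

The basic lower bound of~\cite{RSS10} holds for all schemes.

\begin{lemma}\label{lem:lower}
For every instance, $\tau^*\ge d$.
\end{lemma}
\begin{IEEEproof}
Fix the packets of a client that misses $d$ of them. By (D), the $q^d$ remaining inputs have different transcripts.
\end{IEEEproof}

Next, we combine the leader strategy of~\cite{RSS10} with standard parity-check constructions.

\begin{lemma}\label{lem:upper}
Let $s=\min\{\tau^*,\lceil\log_q n\rceil\}$. Then
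\[
\tau\le d+\min\bigl\{d+\lceil\log_q k\rceil,\ 1+(d-1)s\bigr\}.
\]
\end{lemma}
\begin{IEEEproof}
After at most $d$ uncoded transmissions, one client knows the whole input $x$. It then broadcasts $Ax$, where $A$ is a matrix over $\F_q$. It suffices that, for each $i$, the columns of $A$ indexed by $\overline{X_i}$ be linearly independent.

Fewer than $kq^d$ nonzero vectors are supported within some $\overline{X_i}$. A uniformly random matrix with $d+\lceil\log_q k\rceil$ rows annihilates each of them with probability at most $1/(kq^d)$. This proves the first bound.

For the second, we label each packet $x_j$ by an element $\theta_j\in\F_{q^s}$ so that packets missed by a common client have different labels. If $q^s\ge n$, all labels can be different. Otherwise $s=\tau^*$, and we label $x_j$ by the transcript of an optimal scheme on the $j$-th unit vector. Condition (D) gives the required property. Now let the $j$-th column of $A$ be
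\[
(1,\theta_j,\dots,\theta_j^{d-1})\in\F_q\times\F_{q^s}^{\,d-1},
\]
written with $1+(d-1)s$ coordinates over $\F_q$. By the Vandermonde determinant, any $d$ or fewer columns with different labels are independent.
\end{IEEEproof}

\begin{corollary}\label{cor:upper}
For every instance,
\[
\tau\le(\tau^*)^2+1\quad\text{and}\quad\tau\le(\Lambda+3)\,\tau^*.
\]
\end{corollary}
\begin{IEEEproof}
Since $1\le d,s\le\tau^*$, the second bound of Lemma~\ref{lem:upper} gives $\tau\le(\tau^*)^2+1$ and $\tau\le(1+s)\tau^*$. If $\Lambda=\log_q n$ or $\tau^*\le\Lambda$, then $s\le\Lambda+1$ and we are done. Otherwise $\log_q k=\Lambda^2$ and $\tau^*>\Lambda$. The first bound then gives $\tau\le2\tau^*+\Lambda^2+1\le(\Lambda+3)\tau^*$.
\end{IEEEproof}

In Section~\ref{sec:cost} we show that, for fixed $p$, both inequalities are tight up to constant factors.

\section{A Nonlinear Scheme}\label{sec:scheme}

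Let $r$ be a prime. The instance $I(r,d)$ has a packet $x_v$ for each vector $v\in\F_r^d$. One client holds all the packets. In addition, for each basis of $\F_r^d$ there is a client that misses exactly the $d$ packets indexed by that basis. There are $r^d$ packets and at most $r^{d^2}$ clients.

\begin{lemma}\label{lem:scheme}
If $r\ge q$, then $I(r,d)$ has $\tau^*\le\lceil d\log_q r\rceil$.
\end{lemma}
\begin{IEEEproof}
Fix any injection $\iota:\F_q\to\F_r$. The client that holds everything broadcasts
\[
\sum_{v}\iota(x_v)\,v\in\F_r^d,
\]
written with $\lceil d\log_q r\rceil$ symbols. Every other client subtracts the terms it knows. It is left with a linear combination of its basis, whose coefficients give its missing packets.
\end{IEEEproof}

A linear scheme for this instance has to reproduce the independent sets of $\F_r^d$ in its own characteristic.

\begin{definition}
Let $G$ be a finite vector space over $\F_p$. A map $f:\F_r^d\to G$ is \emph{faithful} if it sends every sequence that is linearly independent over $\F_r$ to a sequence that is linearly independent over $\F_p$.
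\end{definition}

Nothing is required of $f$ on dependent sequences.

\begin{lemma}\label{lem:reduce}
Let $\Phi:B^n\to H$ be an additive solution of $I(r,d)$, and let $p$ be a prime dividing $|B|$. Then there is a faithful map from $\F_r^d$ to $G=\{h\in H:ph=0\}$.
\end{lemma}
\begin{IEEEproof}
Choose $\beta\in B$ of order $p$. Let $f(v)\in G$ be the transcript of the input with $x_v=\beta$ and all other packets zero. Suppose that $v_1,\dots,v_j$ are independent and $\sum_i\lambda_if(v_i)=0$, with $\lambda_i\in\F_p$. The input with $x_{v_i}=\lambda_i\beta$ and all other packets zero has transcript zero. It agrees with the zero input on the packets held by a client whose basis contains $v_1,\dots,v_j$. By (D), every $\lambda_i$ is zero.
\end{IEEEproof}

\section{Maps That Preserve Independence}\label{sec:maps}

Faithful maps are known in toric topology as nondegenerate maps of universal complexes. For example, Barali\'c, Vavpeti\v{c}, and Vu\v{c}i\'c~\cite{BVV23} showed that there is none from $\F_2^4$ to $\F_3^4$. In this section we prove the following bound.

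\begin{theorem}\label{thm:faithful}
Let $p\ne r$ be primes and let $d\ge400\log^2p$. If $G$ is a finite vector space over $\F_p$ and $f:\F_r^d\to G$ is faithful, then
\[
\log_r|G|\ge\frac{d^2}{1000\log p}.
\]
\end{theorem}

The idea is as follows. If $G$ is small, many tuples of vectors have images whose signed sum is zero. Each such tuple must be dependent, and Lemma~\ref{lem:fourier} shows that it rarely has more than one dependency. We glue several tuples along a few shared vectors and then delete the shared vectors. The gluing follows a matrix that is singular only in characteristic $p$. As a result, a relation survives among the images, but none survives among the vectors.

The matrix comes from repeated doubling, as in the classical constructions of matroids with a prescribed characteristic~\cite{Bry82}.

\begin{lemma}\label{lem:matrix}
Let $p$ be a prime and $L=3\lfloor\log p\rfloor+3$. There is an $L\times L$ matrix $M$ of zeros and ones, with at most three ones in each row, that is singular over a field if and only if the field has characteristic $p$.
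\end{lemma}
\begin{IEEEproof}
Write $p$ in binary as $1\beta_1\cdots\beta_J$, where $J=\lfloor\log p\rfloor$. Take the unknowns $u,w,v_0$ and $y_j,y_j',v_j$ for $1\le j\le J$. Let $M$ be the matrix of the $L$ equations $u+w=0$, $w+v_0=0$,
\begin{gather*}
v_{j-1}+y_j=0,\qquad v_{j-1}+\beta_ju+y_j'=0,\\
y_j+y_j'+v_j=0\qquad(1\le j\le J),
\end{gather*}
and $v_J=0$. For each value of $u$, the equations other than the last have a unique solution. It satisfies $v_0=u$ and $v_j=2v_{j-1}+\beta_ju$. Hence the last equation reads $pu=0$.
\end{IEEEproof}

Fix a map $f:\F_r^d\to G$ and an integer $t\ge4$. Fix signs $\epsilon_1,\dots,\epsilon_{2t}$, of which $t$ are $+1$ and $t$ are $-1$. Call a tuple $(v_1,\dots,v_{2t})$ \emph{balanced} if $\sum_i\epsilon_if(v_i)=0$. Let $V_1,\dots,V_{2t}$ be independent and uniform in $\F_r^d$, and let $P$ be the probability that they form a balanced tuple. This is the collision probability of a distribution on $G$, so $P\ge1/|G|$. Put
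\[
\delta=r^{-d/2}\,|G|^{7/(2t)}.
\]
For a vector $a$ over $\F_r$ we write $a\cdot V=\sum_ia_iV_i$. The \emph{weight} of $a$ is its number of nonzero entries.

\begin{lemma}\label{lem:fourier}
Let $2t-3\le N\le2t$, $g\in G$, and $\sigma_1,\dots,\sigma_N\in\{\pm1\}$. Let $E$ be the event that $\sum_{i=1}^N\sigma_if(V_i)=g$. For all $a,b\in\F_r^N$ and $z,z'\in\F_r^d$:
\begin{enumerate}
\item[(a)] if $a$ has weight between $1$ and $t$, then
\[
\Pr(E,\ a\cdot V=z)\le\delta P;
\]
\item[(b)] if $a$ and $b$ are linearly independent, then
\[
\Pr(E,\ a\cdot V=z,\ b\cdot V=z')\le\delta P.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\omega$ be a primitive complex $r$-th root of unity. For a character $\psi$ of $G$ and $u\in\F_r^d$, define
\[
F_\psi(u)=\bigl|\E\bigl[\psi(f(V_1))\,\omega^{\langle u,V_1\rangle}\bigr]\bigr|
\]
and $\mu_\psi=\max_uF_\psi(u)$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
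\sum_uF_\psi(u)^2=1.
\end{equation}
Write $\E_\psi$ for the average over all characters. Expanding the power and using orthogonality gives, for every $u$,
\[
\E_\psi F_\psi(u)^{2t}
=\E\bigl[\mathbf 1_{\{V\text{ balanced}\}}\,\omega^{\langle u,\sum_i\epsilon_iV_i\rangle}\bigr]\le P.
\]
Summing over $u$ yields $\E_\psi\mu_\psi^{2t}\le r^dP$. Suppose that $i,j\ge0$ and $2t-7\le i+j\le2t$. H\"older's inequality and $1/|G|\le P\le1$ give
\begin{align}
\E_\psi\bigl[F_\psi(0)^i\mu_\psi^j\bigr]
&\le P^{i/(2t)}(r^dP)^{j/(2t)}\notag\\
&\le r^{dj/(2t)}\,|G|^{7/(2t)}P.\label{eq:holder}
\end{align}

(a) Let $w$ be the weight of $a$. By Fourier inversion and the triangle inequality, the probability is at most
\[
r^{-d}\,\E_\psi\Bigl[F_\psi(0)^{N-w}\sum_u\prod_{i:\,a_i\ne0}F_\psi(\sigma_ia_iu)\Bigr].
\]
If $w=1$, the sum over $u$ is at most $r^{d/2}$ by \eqref{eq:parseval} and the Cauchy--Schwarz inequality. We then use \eqref{eq:holder} with $(i,j)=(N-1,0)$. If $w\ge2$, we apply Cauchy--Schwarz to two of the factors and bound each of the others by $\mu_\psi$. The sum is then at most $\mu_\psi^{w-2}$, and we use \eqref{eq:holder} with $(i,j)=(N-w,w-2)$. Since $j\le t$, both cases give $\delta P$.

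(b) If some nonzero combination of $a$ and $b$ has weight at most two, we apply (a) to it. Otherwise, take two independent columns of the $2\times N$ matrix with rows $a$ and $b$. After they are deleted, the matrix still has rank two. So there are two disjoint pairs of independent columns. The probability is at most
\[
r^{-2d}\,\E_\psi\sum_{u,u'}\prod_{i=1}^NF_\psi\bigl(\sigma_i(a_iu+b_iu')\bigr).
\]
For either pair, the map from $(u,u')$ to the two corresponding arguments is a bijection of $\F_r^d\times\F_r^d$. By \eqref{eq:parseval}, the squares of the product of these two factors sum to one. Cauchy--Schwarz now bounds the sum over $u,u'$ by $\mu_\psi^{N-4}$. By \eqref{eq:holder} with $(i,j)=(0,N-4)$, the probability is at most $r^{-d}|G|^{7/(2t)}P\le\delta P$.
\end{IEEEproof}

The gluing step uses conditionally independent copies, a device familiar from the proof of non-Shannon information inequalities~\cite{ZY98}.

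\begin{IEEEproof}[Proof of Theorem~\ref{thm:faithful}]
Let $M$ and $L$ be as in Lemma~\ref{lem:matrix}, and set $t=\lfloor d/(8(L+1))\rfloor$. Since $7\le L+1\le7\log p$, the assumption on $d$ gives $t\ge L+1$, and therefore
\[
t\ge\frac78\cdot\frac{d}{8(L+1)}\ge\frac{d}{64\log p}.
\]
We will show that
\begin{equation}\label{eq:goal}
\delta\ge r^{-2t(L+1)}.
\end{equation}
The right side is at least $r^{-d/4}$. So \eqref{eq:goal} implies $\log_r|G|\ge td/14\ge d^2/(896\log p)$, which proves the theorem. Suppose that \eqref{eq:goal} fails.

\emph{Step 1: a common dependency.} Since $f$ is faithful, every balanced tuple is linearly dependent. Hence there is a nonzero $a\in\F_r^{2t}$ such that the set
\[
\Omega=\{v:\ v\text{ is balanced and }a\cdot v=0\}
\]
satisfies
\begin{equation}\label{eq:omega}
\Pr(V\in\Omega)\ge r^{-2t}P.
\end{equation}
This exceeds $\delta P$, so $a$ has weight greater than $t$ by Lemma~\ref{lem:fourier}(a). After renumbering the coordinates, together with their signs, we may assume that $a_1,\dots,a_L$ are nonzero.

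\emph{Step 2: gluing.} Let $I_j\subseteq\{1,\dots,L\}$ be the support of row $j$ of $M$. Choose $Y$ uniformly from $\Omega$. Given $Y$, choose $Y^1,\dots,Y^L$ independently, with $Y^j$ uniform among the tuples in $\Omega$ that agree with $Y$ on $I_j$. Consider the sequence
\[
\mathcal Y=\bigl(Y^j_i:\ 1\le j\le L,\ 1\le i\le 2t,\ i\notin I_j\bigr),
\]
which has at most $2tL$ members.

Take a nonzero row vector $\gamma\in\F_p^L$ with $\gamma M=0$. Each $Y^j$ is balanced, so
\[
\sum_j\gamma_j\sum_{i\notin I_j}\epsilon_if(Y^j_i)
=-\sum_{i=1}^L(\gamma M)_i\,\epsilon_if(Y_i)=0.
\]
This is a nontrivial relation among the images of the members of $\mathcal Y$. Since $f$ is faithful, $\mathcal Y$ is linearly dependent over $\F_r$ for every outcome.

\emph{Step 3: every dependency is unlikely.} Fix coefficients $b^j_i\in\F_r$, $i\notin I_j$, not all zero. We claim that
\begin{equation}\label{eq:claim}
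\Pr\Bigl(\sum_j\sum_{i\notin I_j}b^j_iY^j_i=0\Bigr)\le r^{2t}\delta.
\end{equation}
Let $a^j$ be the restriction of $a$ to the coordinates outside $I_j$. It is nonzero, since $|I_j|\le3<t$. There are two cases.

First, suppose that some $b^j$ is not a multiple of $a^j$, and write $I=I_j$. Condition on $Y$ and on all the copies other than $Y^j$. The event in \eqref{eq:claim} then prescribes the value of $b^j\cdot Y^j$, while the conditional law of $Y^j$ depends only on $Y_I$. Its probability is therefore at most
\begin{multline*}
\sum_y\Pr(Y_I=y)\max_z\Pr(b^j\cdot Y=z\mid Y_I=y)\\
=\sum_y\frac{\Pr(V_I=y)}{\Pr(V\in\Omega)}\,\pi(y),
\end{multline*}
where
\[
\pi(y)=\max_z\Pr(V\in\Omega,\ b^j\cdot V=z\mid V_I=y).
\]
Given $V_I=y$, membership in $\Omega$ prescribes both $\sum_{i\notin I}\epsilon_if(V_i)$ and $a^j\cdot V$. Lemma~\ref{lem:fourier}(b), with $N=2t-|I|$, gives $\pi(y)\le\delta P$. Together with \eqref{eq:omega}, this proves \eqref{eq:claim}.

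Second, suppose that $b^j=\lambda_ja^j$ for all $j$, where $\lambda\in\F_r^L$ is nonzero. Since $a\cdot Y^j=0$, the sum in \eqref{eq:claim} equals
\[
-\sum_{i=1}^L(\lambda M)_i\,a_iY_i.
\]
The matrix $M$ is nonsingular over $\F_r$, and $a_1,\dots,a_L$ are nonzero. So the coefficient vector of this sum has weight between $1$ and $L\le t$. Lemma~\ref{lem:fourier}(a), with $N=2t$, and \eqref{eq:omega} again give \eqref{eq:claim}.

There are at most $r^{2tL}$ choices of coefficients. Hence $\mathcal Y$ is dependent with probability at most $r^{2t(L+1)}\delta<1$, which contradicts Step~2.
\end{IEEEproof}

\section{The Cost of Linearity}\label{sec:cost}

For $n,k\ge2$, let $\rho(n,k)$ and $\rho_v(n,k)$ be the largest values of $\tau/\tau^*$ and $\tau_v/\tau^*$ over all instances with at most $n$ packets and at most $k$ clients.

\begin{theorem}\label{thm:main}
Let $q=p^m$.
\begin{enumerate}
\item[(a)] For every $d\ge400\log^2p$, there is an instance with at most $q^{2d}$ packets and $q^{2d^2}$ clients such that
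\[
\tau^*\le2d\quad\text{and}\quad\tau\ge\tau_v\ge\frac{d^2}{1000\log p}.
\]
\item[(b)] For all $n,k\ge2$,
\[
1\le\rho_v(n,k)\le\rho(n,k)\le\Lambda+3.
\]
If $p=2$ or $\Lambda\ge1000\log^2p$, then also
\[
\rho_v(n,k)\ge\frac{\Lambda}{5000\log p}.
\]
\end{enumerate}
Thus both ratios are $\Theta(1+\Lambda)$, with constants that depend only on $p$.
\end{theorem}
\begin{IEEEproof}
(a) By Bertrand's postulate there is a prime $r$ with $q<r<2q$. Then $r\ne p$ and $r\le q^2$. The instance $I(r,d)$ has the stated size, and $\tau^*\le2d$ by Lemma~\ref{lem:scheme}. By Lemma~\ref{lem:reduce}, an optimal vector linear scheme gives a faithful map into $G=\F_q^{\tau_v}$. Since $\tau_v=\log_q|G|\ge\log_r|G|$, the claim follows from Theorem~\ref{thm:faithful}.

(b) The upper bound is Corollary~\ref{cor:upper}. If $\Lambda\ge1000\log^2p$, apply (a) with $d=\lfloor\Lambda/2\rfloor\ge0.4\Lambda$. The instance has at most $n$ packets and $k$ clients, and $\tau_v/\tau^*\ge d/(2000\log p)$. If $p=2$ and $\Lambda<1000$, the claimed lower bound is less than one.
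\end{IEEEproof}

For example, let the packets be bytes and take $r=257$. The nonlinear scheme for $I(257,d)$ uses at most $\lceil1.001\,d\rceil$ transmissions, which nearly meets Lemma~\ref{lem:lower}. For $d\ge400$, every scheme that sends XORs of the bits of the packets, and in particular every linear scheme over $\F_{256}$, uses at least $d^2/1000$ transmissions.

The client that holds everything is not essential here. Lemma~\ref{lem:reduce} does not use it, and any other client can take its role after $d$ uncoded transmissions.

The instance $I(r,d)$ is easy for a designer who may pad the packets to elements of $\F_r$. Combining two such instances defeats every choice of field at once. This is where the logarithmic dependence on $p$ in Theorem~\ref{thm:faithful} is needed.

\begin{theorem}\label{thm:all}
For every $d\ge1$, there is an instance with $\tau^*\le3d$ over the binary alphabet for which every additive solution, over any finite abelian group, has length at least $d^{3/2}/50$ bits.
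\end{theorem}
\begin{IEEEproof}
Take the packets and the clients of both $I(2,d)$ and $I(3,d)$, and give each client all the packets of the other instance. Running the two schemes of Lemma~\ref{lem:scheme} costs $d+\lceil d\log3\rceil\le3d$ bits.

Let $\Phi:B^n\to H$ be an additive solution. Choose a prime $p$ dividing $|B|$, and $r\in\{2,3\}$ with $r\ne p$. Setting the packets outside $I(r,d)$ to zero gives an additive solution of $I(r,d)$. By Lemma~\ref{lem:reduce}, there is a faithful map from $\F_r^d$ to a subgroup $G$ of $H$. If $\log p\le\sqrt d/20$, Theorem~\ref{thm:faithful} gives
\[
\log|H|\ge\log_r|G|\ge\frac{d^2}{1000\log p}\ge\frac{d^{3/2}}{50}.
\]
Otherwise, we use the fact that $G$ has dimension at least $d$ over $\F_p$. Then $\log|H|\ge d\log p>d^{3/2}/20$.
\end{IEEEproof}

\section{The Gain from Splitting Packets}\label{sec:split}

We now compare scalar and vector linear schemes over the same alphabet.

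\begin{theorem}\label{thm:split}
Let $q=p^m$. Every instance has $\tau\le m\tau_v$. Conversely, there is a constant $C_q$ such that for every $d\ge1$ some instance has
\[
\tau^*=\tau_v=d\quad\text{and}\quad\tau\ge md-C_q.
\]
In particular, the supremum of $\tau/\tau_v$ is exactly $m$.
\end{theorem}

Both kinds of scheme now work in the same characteristic, so Theorem~\ref{thm:faithful} does not apply. Instead, we show that a short scalar scheme forces two linear combinations of certain random sums to share information, although these combinations are nearly independent.

\begin{IEEEproof}
For the upper bound, restrict an optimal vector linear scheme to inputs in $\F_p^n$, and send each chunk separately. This is a scalar linear scheme over $\F_p$ with $m\tau_v$ transmissions. The same coefficients work over $\F_q$, because (D) is a rank condition and ranks do not change under field extension.

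For the lower bound, let $D=md$. The instance has a packet $x_U$ for each tuple $U=(u_1,\dots,u_m)$ of vectors in $\F_p^D$. Call a collection of tuples \emph{free} if all the vectors in them are jointly linearly independent. For each free collection, including the empty one, there is a client that misses exactly the corresponding packets. The largest free collections have $d$ members.

Split $x_U$ into chunks $x_{U,1},\dots,x_{U,m}\in\F_p$. The client that holds everything can broadcast $\sum_U\sum_ix_{U,i}u_i\in\F_p^D$ in $d$ transmissions, and every client can then decode. With Lemma~\ref{lem:lower}, this gives $\tau^*=\tau_v=d$.

The transcript of an optimal scalar scheme has the form $\sum_Ux_Uf(U)$, with $f(U)\in\F_q^\tau$. By (D), $f$ sends free collections to vectors that are independent over $\F_q$. We must show that $D-\tau$ is bounded. For $m=1$ this is Lemma~\ref{lem:lower}. So let $m\ge2$, and suppose that $D-\tau\to\infty$ along some sequence of values of $d$. Asymptotic notation refers to this sequence, and implied constants depend only on $q$.

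\emph{Step 1: choosing a scale.} A \emph{term} is an expression $cf(U)$ with $c\in\F_q\setminus\{0\}$. In a random term, $c$ and $U$ are independent and uniform. Let $h_T$ be the entropy of a sum of $T$ independent random terms. It is nondecreasing in $T$ and at most $\tau\log q\le mD\log p$. Put $K=8mq^{2m}$. By the pigeonhole principle, some $t\in\{1,m,\dots,m^{K-1}\}$ satisfies
\begin{equation}\label{eq:scale}
h_{mt}-h_t\le\frac{D\log p}{8q^{2m}}.
\end{equation}
Note that $t=O(1)$.

Take $m$ independent blocks of $t$ random terms each. Let $S_l$ be the sum of block $l$, and let $W_l\subseteq\F_p^D$ be the span of the $mt$ vectors in its tuples. Let $W=W_1+\dots+W_m$. With probability $1-o(1)$, the tuples of all the blocks form a free collection. Denote this event by $\mathcal F$.

Let $\Gamma$ contain one nonzero vector from each one-dimensional subspace of $\F_q^m$. Then $q^{m-1}<|\Gamma|<q^m$. For $\gamma\in\Gamma$, put $S_\gamma=\sum_l\gamma_lS_l$. A nonzero multiple of a random term is again a random term, so $S_\gamma$ has entropy at most $h_{mt}$.

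If $\gamma\ne\gamma'$, the matrix with rows $\gamma,\gamma'$ has two independent columns $l,l'$. Given the other blocks, the pair $(S_\gamma,S_{\gamma'})$ determines $(S_l,S_{l'})$. Its entropy is therefore at least $2h_t$. By \eqref{eq:scale}, the mutual information satisfies
\begin{equation}\label{eq:mi}
\mathrm I(S_\gamma;S_{\gamma'})\le\frac{D\log p}{4q^{2m}}.
\end{equation}

\emph{Step 2: each sum points to a vector of $W$.} If $s\in\F_q^\tau$ is a sum of between $1$ and $mt$ terms whose tuples form a free collection, fix one such expression. Let $A(s)$ be the span of the vectors in its tuples. For all other $s$, let $A(s)=\{0\}$. The function $A$ is deterministic, and $|A(s)|\le p^{m^2t}=O(1)$.

On $\mathcal F$, the blocks themselves express $S_\gamma$ in this way, so $S_\gamma$ has a fixed expression. If $A(S_\gamma)\cap W=\{0\}$, the tuples of the two expressions together form a free collection. Their difference is then a nontrivial relation among independent values of $f$, which is impossible. So on $\mathcal F$ we can choose, for each $\gamma\in\Gamma$, a nonzero vector
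\[
z_\gamma\in A(S_\gamma)\cap W.
\]

\emph{Step 3: two of these vectors coincide.} On $\mathcal F$ the sum $W=W_1\oplus\dots\oplus W_m$ is direct. Let $Z_l\subseteq W_l$ be the span of the $l$-th components of all the $z_\gamma$. We claim that
\begin{equation}\label{eq:dim}
\Pr(\mathcal F,\ \dim Z_l\ge m)=o(1).
\end{equation}
Fix all blocks other than $l$. For $s\in\F_q^\tau$, define
\[
Q(s)=\bigcup_{\gamma\in\Gamma}\Bigl(A\Bigl(\gamma_ls+\sum_{j\ne l}\gamma_jS_j\Bigr)+\sum_{j\ne l}W_j\Bigr).
\]
This set has size $O(1)$ and does not depend on block $l$. The $l$-th components of the $z_\gamma$ lie in $Q(S_l)$. So the event in \eqref{eq:dim} implies that, for some $s$, the space $W_l$ contains $m$ independent vectors of $Q(s)$.

A fixed list of $m$ independent vectors lies in $W_l$ with probability $O(p^{-mD})$. Indeed, there are $O(1)$ choices of coefficients that could express them through the random generators of $W_l$. The $m$ coefficient vectors must be linearly independent, and then the $m$ combinations are independent and uniform in $\F_p^D$. A union bound over $s$ and the lists gives $O(q^\tau p^{-mD})=O(q^{\tau-D})=o(1)$. This proves \eqref{eq:dim}.

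Hence, with probability $1-o(1)$, all the $z_\gamma$ lie in a space $Z_1\oplus\dots\oplus Z_m$ of size at most $p^{m(m-1)}=q^{m-1}$. Since $|\Gamma|>q^{m-1}$, two of them are equal.

\emph{Step 4: the contradiction.} Call a nonzero $z\in\F_p^D$ \emph{rare} if $\Pr(z\in A(S_\gamma))<p^{-D/2}$ for all $\gamma\in\Gamma$. Since $|A(s)|=O(1)$, only $O(p^{D/2})$ nonzero vectors are not rare. Each of them lies in $W$ with probability $O(p^{-D})$. So with probability $1-o(1)$, every nonzero vector of $W$ is rare.

There are fewer than $q^{2m}/2$ unordered pairs in $\Gamma$. By Step~3, for large $D$ in our sequence there are fixed $\gamma\ne\gamma'$ such that the event
\[
A(S_\gamma)\cap A(S_{\gamma'})\text{ contains a rare vector}
\]
has probability $\alpha\ge q^{-2m}$. This event depends only on $(S_\gamma,S_{\gamma'})$. Under the product of the two marginal distributions, it has probability $\alpha_0=O(p^{-D/2})$, by the definition of a rare vector. The data processing inequality for relative entropy gives
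\[
\mathrm I(S_\gamma;S_{\gamma'})\ge\alpha\log\frac1{\alpha_0}-1\ge\frac{D\log p}{2q^{2m}}-O(1).
\]
For large $D$ this contradicts \eqref{eq:mi}.
\end{IEEEproof}

For packets of one byte, for example, a scheme that XORs individual bits can be almost eight times shorter than every scalar linear scheme over $\F_{256}$.

\section{Conclusion}\label{sec:conclusion}

We compared three classes of codes for cooperative data exchange over a given alphabet. In every fixed characteristic, we determined the worst-case cost of linearity up to constant factors: it is quadratic in the optimum, and the ratio has order $1+\min\{\log_q n,\sqrt{\log_q k}\}$. For binary packets, a gap that is polynomial in the optimum remains when the linear code may use any field. We also showed that the supremum of the gain from splitting packets of $\F_{p^m}$ is exactly $m$.

Several questions remain. We do not know whether the factor $\log p$ in Theorem~\ref{thm:faithful} is needed. A quadratic bound that is uniform in $p$ would raise the exponent in Theorem~\ref{thm:all} from $3/2$ to $2$, which is the limit set by Corollary~\ref{cor:upper}. The constant $C_q$ that comes from our proof is very large, and it would be useful to know how many clients are needed before splitting gains a given factor. Finally, our nonlinear schemes are built from checksums over other fields. It is open whether general schemes can do much better than all such checksums.

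\end{document}
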